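\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{notation}[definition]{Notation}
\newtheorem{observation}[definition]{Observation}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{example}[definition]{Example}

\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\half}{\tfrac12}

\title{Optimal Error Probabilities for Halfspace Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Halfspace depth ranks the points of $\R^d$ by how central they are for a distribution, and in practice it is estimated from a sample of size $n$. Under Lipschitz and tail conditions, Burr and Fabrizio showed that the uniform error of this estimate exceeds $\eps$ with probability $O(n^{3(d-1)/2}e^{-2n\eps^2})$. An inequality of Talagrand gives the power $d-\frac12$ without conditions. In this paper, we prove the bound $K^d(1+n\eps^2/d)^{d-1}e^{-2n\eps^2}$ for every distribution and all $n$ and $\eps$, with $K$ absolute. The power $d-1$ is optimal. For distributions without atoms, we also improve the exponential and determine the exact order of the worst error probability. For fixed $\eps<\frac12$, it is $n^{d-3/2}e^{-nI(\eps)}$, where $I(\eps)=2\eps^2+\frac43\eps^4+\cdots$, and every elliptically symmetric density attains it.
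\end{abstract}
\maketitle

\section{Introduction}
Multivariate data have no natural order. A data depth function supplies one by scoring each point according to its centrality, so that a point of highest score can serve as a median. The best known example is halfspace depth, which goes back to Hodges \cite{Hodges} and Tukey \cite{Tukey}; see \cite{ZuoSerfling} for its statistical properties. Throughout, $d\geq2$ and halfspaces are closed.

\begin{definition}
Let $X$ be an $\R^d$-valued random variable with law $P$, and let $P_n$ be the empirical measure of $n$ independent copies of $X$. The {\em halfspace depth} and the {\em sample halfspace depth} of $q\in\R^d$ are
$$
D(q)=\inf_{H\ni q}P(H)\qquad\text{and}\qquad D_n(q)=\min_{H\ni q}P_n(H),
$$
where $H$ ranges over halfspaces. We write $\alpha=\max_qD(q)$ for the depth of a median and $\Delta_n=\sup_q|D(q)-D_n(q)|$ for the uniform error.
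\end{definition}

Donoho and Gasko \cite{DonohoGasko} showed that $\Delta_n\to0$ almost surely. Burr and Fabrizio \cite{BurrFabrizio} proved that if $X$ has Gaussian-type tails and satisfies two Lipschitz conditions, then, for fixed $\eps$ and large $n$,
\begin{equation}\label{eq:BF}
\Pr(\Delta_n>\eps)\leq Cn^{\frac32(d-1)}e^{-2n\eps^2},
\end{equation}
where $C$ depends on $\eps$, $d$, and the distribution. We remove these conditions and find the correct order of this probability. Let $\kl(x,p)=x\ln\frac xp+(1-x)\ln\frac{1-x}{1-p}$. For $\eps<\frac12$, set
$$
I(\eps)=\kl(\half-\eps,\half)=\sum_{j\geq1}\frac{(2\eps)^{2j}}{2j(2j-1)}
\qquad\text{and}\qquad
B_d(n,\eps)=\frac{(1+n\eps^2/d)^{d-1}}{1+\sqrt n\,\eps^2}\,e^{-nI(\eps)}.
$$
Note that $2\eps^2+\frac43\eps^4\leq I(\eps)\leq3\eps^2$.

\begin{theorem}\label{thm:main}
There is an absolute constant $K$, and for each $0<\tau\leq\frac14$ a constant $K_\tau$ depending only on $\tau$, such that the following hold for all $d\geq2$, $n\geq1$, and $\eps>0$.
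\begin{enumerate}
\item[(a)] For every $X$,
$$
\Pr(\Delta_n>\eps)\leq K^d\left(1+\frac{n\eps^2}{d}\right)^{d-1}e^{-2n\eps^2}.
$$
\item[(b)] If $X$ has no atoms and $\eps\leq\frac12-\tau$, then
$$
\Pr(\Delta_n>\eps)\leq K_\tau^d\,B_d(n,\eps)\,e^{-n\eps^2(\frac12-\alpha)^2}.
$$
\item[(c)] If $X$ has an elliptically symmetric density and $\eps\leq\frac12-\tau$, then
$$
\Pr(\Delta_n>\eps)\geq K_\tau^{-d}\,B_d(n,\eps).
$$
\end{enumerate}
\end{theorem}

The distributions in \cite{BurrFabrizio} have no atoms, so, for fixed $\eps<\frac12$, part (b) improves Inequality (\ref{eq:BF}) by a factor of order at least $n^{d/2}e^{4n\eps^4/3}$. By part (c), $B_d(n,\eps)$ is the worst error probability among atomless distributions, up to a factor $K_\tau^{\pm d}$. Part (c) also shows that (a) is sharp, apart from the value of $K$, whenever $\eps\leq\frac14$ and $n\eps^4\leq1$.

Section \ref{sec:background} reduces the problem to a family of halfspaces and compares the theorem with other known bounds. Section \ref{sec:tools} collects tools from probability and combinatorics. Section \ref{sec:main} proves (a) and (b). Section \ref{sec:examples} treats examples, which prove (c), and Section \ref{sec:conclusion} concludes.

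\section{Background on Halfspace Depth and its Error}\label{sec:background}
We first identify the halfspaces that can cause an error in the depth, and then we review the earlier estimates. The variable $\Delta_n$ is the supremum of a jointly Borel function, so it is measurable once the probability space is completed.

\subsection{From Points to Halfspaces}
Call the halfspace $\{x:\langle a,x\rangle\geq t\}$ {\em rational} if $a$ and $t$ are rational. A halfspace $H\ni q$ is a limit of rational halfspaces having $q$ in their interiors, and each point outside $H$ is eventually outside them. Hence $D(q)$ and $D_n(q)$ can be computed using only rational halfspaces with $q$ in their interiors. In particular, $D$ is upper semicontinuous. It tends to $0$ at infinity, so it has a maximum on every nonempty closed set.

If $X$ has no atoms, then $\alpha\leq\frac12$, because a uniformly random hyperplane through any $q$ almost surely has probability $0$. In this case, the sample points are almost surely distinct, and a generic hyperplane through $q$ shows that $D_n(q)\leq\frac{n+1}{2n}$ for all $q$.

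\begin{notation}
We translate $X$ so that $D(0)=\alpha$. For a halfspace $H$, let $\beta(H)=\max_{q\in H}D(q)$, so that $\beta(H)\leq P(H)$. Fix halfspaces $H_1,\dots,H_{d+1}$ which cover $\R^d$ and satisfy $P(H_i)<\alpha+\frac1n$. Let $\G$ be the countable family consisting of the $H_i$ and of all rational halfspaces $\{x:\langle a,x\rangle\geq t\}$ with $t\geq0$.
\end{notation}

The $H_i$ exist for the following reason. The interiors of the halfspaces of probability less than $\alpha+\frac1n$ cover $\R^d$, and $2d$ distant ones cover all but a compact set. So finitely many cover $\R^d$, and Helly's theorem, applied to their complements, reduces the number to $d+1$.

\begin{proposition}\label{prop:reduction}
Almost surely on the event $\Delta_n>\eps+\frac2n$, some $H\in\G$ satisfies one of the following:
\begin{enumerate}
\item[(L)] $P_n(H)\leq\beta(H)-\eps$.
\item[(U)] $P_n(H)\geq P(H)+\eps$ and $P(H)\leq\beta(H)+\frac1n$. If $X$ has no atoms, then also $P(H)\leq\frac12-\eps$.
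\end{enumerate}
\end{proposition}
\begin{proof}
If $D_n(q)<D(q)-\eps$, then some rational $H=\{x:\langle a,x\rangle\geq t\}$ containing $q$ satisfies (L). If $t<0$, replace $t$ by $0$. This shrinks $H$ and leaves $\beta(H)=\alpha$ unchanged.

Suppose next that $D_n(q)>D(q)+\eps+\frac2n$. If $D(q)<\alpha$, take a rational $H\ni q$ with $P(H)<\min\{\alpha,D(q)+\frac1n\}$. It misses the origin, so it belongs to $\G$. If $D(q)=\alpha$, take $H=H_i\ni q$. In both cases, $P(H)<D(q)+\frac1n\leq\beta(H)+\frac1n$ and $P_n(H)\geq D_n(q)>P(H)+\eps+\frac1n$. The last claim follows from $D_n(q)\leq\frac{n+1}{2n}$.
\end{proof}

\subsection{Earlier Convergence Estimates}
From now on, we write $m=n\eps^2$. The earlier bounds on $\Delta_n$ start from
\begin{equation}\label{eq:discrepancy}
\Delta_n\leq\sup_H|P_n(H)-P(H)|.
\end{equation}
Burr and Fabrizio estimate the right side by applying the Dvoretzky-Kiefer-Wolfowitz inequality along a net of directions. This improves the prefactor $n^{2d+2}$ that they derive from \cite{VC} and \cite{Devroye}.

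The strongest published distribution-free estimate known to us is due to Talagrand \cite[Theorem 1.1]{Talagrand}. For a class of sets whose $L^1$ covering numbers at radius $r$ are $O(r^{-v})$, uniformly over all probability measures, it gives the tail $O(m^{v-1/2}e^{-2m})$ for $m\geq1$. Halfspaces have $v=d$ by Haussler's packing lemma (see \cite{Haussler} and \cite[Chapter 5]{Matousek}). The resulting power $d-\frac12$ is already smaller than the one in (\ref{eq:BF}) when $d\geq3$. Theorem \ref{thm:main}(a) gains a further factor $\sqrt m$.

The power $d-1$ is familiar in other settings. Adler and Brown \cite{AdlerBrown} found it for multivariate distribution functions. Talagrand \cite{Talagrand} obtains it under the additional hypothesis that the sets with probability within $\delta$ of $\frac12$ have covering numbers $O(\delta r^{-d})$ for $r\leq\delta$. For halfspaces, this is a condition on the distribution, and the constant depends on it. Part (a) needs no such condition.

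Vayatis and Azencott \cite{VayatisAzencott} replace $2\eps^2$ by a relative entropy in bounds for the right side of (\ref{eq:discrepancy}). However, no estimate of that quantity can give part (b). By Equation (\ref{eq:taylor}) below, $\kl(p-\eps,p)<I(\eps)$ for $p$ slightly larger than $\frac12$. So, for any density and fixed $\eps<\frac12$, a single halfspace of probability $p$ already deviates by $\eps$ exponentially more often than (b) allows. The rate $I(\eps)$ does appear in Hodges' exact formula \cite{Hodges} for the sample depth of one point, the center of a symmetric distribution in the plane. Related work, which does not pursue the sharp exponent, includes \cite{Brunel} on depth regions and \cite{KontorovichLarsen} on uniform convergence for halfspace classifiers.

\section{Additional Tools}\label{sec:tools}
The statements in this section do not involve depth. Here, $C$ denotes an absolute constant.

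\subsection{Binomial Estimates}
Let $N$ be binomial with parameters $n$ and $0<p<1$. It has a median between $\lfloor np\rfloor$ and $\lceil np\rceil$ \cite{KaasBuhrman}. Let $x=k/n$ with $k$ an integer and $0<x<p$. By the standard Stirling bounds, $\Pr(N=k)e^{n\kl(x,p)}$ lies between $(8nx(1-x))^{-1/2}$ and $(2\pi nx(1-x))^{-1/2}$. For $j\leq k$, the ratio $\Pr(N=j-1)/\Pr(N=j)$ is at most $1-\frac{p-x}{p(1-x)}$. Therefore,
\begin{equation}\label{eq:binomial}
\Pr(N=k)\geq\frac{e^{-n\kl(x,p)}}{\sqrt{2n}}\qquad\text{and}\qquad\Pr(N\leq k)\leq\frac{e^{-n\kl(x,p)}}{(p-x)\sqrt{nx}}.
\end{equation}
We also use Chernoff's bound $\Pr(N\leq k)\leq e^{-n\kl(x,p)}$, which allows $x=0$.

Let $\phi(r)=(\frac14-r^2)^{-1}=4+16r^2+\psi(r)$. On $(-\frac12,\frac12)$, the function $\psi$ is nonnegative, even, and increasing in $|r|$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
\kl(p-t,p)=\int_0^t(t-s)\,\phi(\half-p+s)\,ds\qquad(0\leq t\leq p).
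\end{equation}

\begin{lemma}\label{lem:entropy}
Let $0\leq x<p<1$ and $t=p-x$.
\begin{enumerate}
\item[(i)] $\kl(x,p)\geq t^2(2+\frac89z^2)$, where $z=\max\{|x-\frac12|,|p-\frac12|\}$.
\item[(ii)] $\kl(x,p)\geq t^2\ln(1/\sigma)$, where $\sigma=\min\{p,1-p\}$.
\item[(iii)] If $t<\frac12$ and either $p\leq\frac12$ or $x\geq\frac12$, then $\kl(x,p)\geq I(t)+\frac83t^2\delta\max\{\delta,t\}$, where $\delta=|p-\frac12|$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Put $r=\frac12-p$ and $r'=\frac12-x$. Dropping $\psi$ from (\ref{eq:taylor}) leaves $2t^2+\frac43t^2((r+r')^2+2r^2)$, and $(r+r')^2+2r^2\geq\frac23z^2$.

(ii) The refined Pinsker inequality of \cite{OrdentlichWeinberger} states that $\kl(x,p)\geq\frac{t^2}{1-2\sigma}\ln\frac{1-\sigma}\sigma$, read as $2t^2$ when $\sigma=\frac12$. This suffices, since $\ln(1-\sigma)+2\sigma\ln(1/\sigma)$ is concave on $[0,\frac12]$ and vanishes at both ends.

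(iii) If $p\leq\frac12$, then
$$
\kl(x,p)-I(t)=\int_0^t(t-s)(\phi(\delta+s)-\phi(s))\,ds\geq8t^2\delta^2+\tfrac{16}3t^3\delta.
$$
If $x\geq\frac12$, then $\delta\geq t$, and $\phi(\delta-s)$ replaces $\phi(\delta+s)$. The quadratic part of $\phi$ contributes $8t^2\delta^2-\frac{16}3t^3\delta\geq\frac83t^2\delta^2$. The contribution of $\psi$ is at least
$$
\int_0^t(t-s)(\psi(t-s)-\psi(s))\,ds=\frac12\int_0^t(t-2s)(\psi(t-s)-\psi(s))\,ds\geq0.
$$
\end{proof}

\subsection{Packing Sign Vectors}
Let $V\subseteq\{-1,1\}^M$ be nonempty, with Vapnik-Chervonenkis dimension at most $v\geq1$. We use the Hamming distance, and we write $V_S$ for the projection of $V$ to the coordinates in $S$. For $0<\rho\leq1$, let $T(\rho)=\E|V_S|$, where $S$ contains each coordinate independently with probability $\rho$.

\begin{lemma}[\cite{Haussler}]\label{lem:haussler}
At most $v|V|$ unordered pairs in $V$ are at distance $1$. For every random element $c$ of $V$, $\sum_i\E\Var(c_i\mid c_j,\ j\neq i)\leq4v$.
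\end{lemma}

The next corollary is Haussler's packing argument in Chazelle's form (see \cite[Chapter 5]{Matousek} and \cite{Mustafa}). We include the proof for our way of sampling $S$.

\begin{corollary}\label{cor:packing}
The function $T(\rho)/\rho^v$ is nonincreasing. If $0<r\leq4v/\rho$ and the elements of $W\subseteq V$ are at pairwise distance at least $r$, then $|W|\leq2(4v/(\rho r))^v\,T(\rho)$.
\end{corollary}
\begin{proof}
We have $\rho T'(\rho)=\E\sum_{i\in S}(|V_S|-|V_{S\setminus i}|)$. The sum counts the pairs at distance $1$ in $V_S$, so $\rho T'\leq vT$. This proves the first claim.

For the second, it now suffices to show that $|W|\leq2T(\rho')$ for $\rho'=\min\{1,4v/r\}$. This is clear if $\rho'=1$. Otherwise, sample $S$ at rate $\rho'$, let $c$ be uniform on $W$, and let $c'$ be a conditionally independent copy of $c$ given $S$ and $c_S$. For fixed $S$, we have $\Pr(c=c')=|W_S|/|W|$. Lemma \ref{lem:haussler}, applied to $W_S$, gives
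$$
4v\geq\E\sum_{i\in S}\Var(c_i\mid c_{S\setminus i})\geq\rho'\sum_{i=1}^M\E\Var(c_i\mid c_S)=2\rho'\,\E\operatorname{dist}(c,c')\geq8v\left(1-\frac{T(\rho')}{|W|}\right),
$$
as required.
\end{proof}

\subsection{Noisy Labels}
The left side of the next inequality is a Shtarkov sum \cite{Shtarkov}. It measures how many elements of $V$ can be told apart when each sign is observed with correlation $\gamma$. The proof is by chaining.

\begin{lemma}\label{lem:noise}
Let $\xi$ be uniform on $\{-1,1\}^M$ and $0<\gamma\leq1$. Then
$$
\E\max_{c\in V}\prod_{i=1}^M(1+\gamma\xi_ic_i)\leq C^v\,T(\gamma^2).
$$
\end{lemma}
\begin{proof}
Write $f_c$ for the product, so that $\E f_c=1$. If $\gamma\geq\frac12$, then the left side is at most $|V|=T(1)\leq4^vT(\gamma^2)$. Suppose that $\gamma<\frac12$. Then $f_c=e^{\lambda\langle\xi,c\rangle}/\cosh^M\lambda$, where $\lambda=\tanh^{-1}\gamma\in[\gamma,2\gamma]$.

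Let $r_j=4v\gamma^{-2}4^{-j}$, and let $V_j$ be a maximal subset of $V$ with pairwise distances at least $r_j$. By Corollary \ref{cor:packing}, $|V_j|\leq2\cdot4^{jv}T(\gamma^2)$. Fix $J$ with $r_J\leq1$, so that $V_J=V$. For $1\leq j\leq J$, give each $c\in V_j$ a parent $c'\in V_{j-1}$ at distance less than $r_{j-1}$. For $a\in V_0$, let $n_j(a)$ be the number of its descendants in $V_j$. Let $Z_{j,a}$ be the maximum of $e^{\lambda\langle\xi,c-c'\rangle}$ over these descendants, or $0$ if there are none. Then
$$
\E\max_cf_c\leq\sum_{a\in V_0}\E_a\prod_{j=1}^JZ_{j,a},
$$
where $\E_a$ refers to the law with density $f_a$. Under this law, the $\xi_i$ are independent with means $\gamma a_i$. With $\theta=2^j\lambda$, Hoeffding's lemma gives
$$
\E_aZ_{j,a}^{2^j}\leq n_j(a)\exp\left((2\theta\gamma+2\theta^2)r_{j-1}\right)\leq n_j(a)e^{256v}.
$$
Apply H\"older's inequality with weights $2^{-1},\dots,2^{-J},2^{-J}$, the last factor being $1$, first to $\E_a$ and then to the sum over $a$. Since $\sum_an_j(a)=|V_j|$ and $\sum_jj2^{-j}\leq2$, we obtain
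$$
\E\max_cf_c\leq e^{256v}\sum_a\prod_jn_j(a)^{2^{-j}}\leq e^{256v}|V_0|^{2^{-J}}\prod_j|V_j|^{2^{-j}}\leq2e^{256v}16^v\,T(\gamma^2).
$$
\end{proof}

\section{Main Result}\label{sec:main}
Inequality (\ref{eq:discrepancy}) charges for every halfspace of probability near $\frac12$. By Proposition \ref{prop:reduction}, such a halfspace is a likely source of error only if it contains a point of depth near $\frac12$. Our proof exploits this in three steps. (1) We show that the halfspaces containing a deep point split a random sample in few ways, whatever the distribution. (2) We assign each error to a single halfspace, and we use this count in place of the number of terms in a union bound. (3) We group the possible errors by their relative entropy and sum over the groups.

From here on, $C$ and $c$ are positive constants which depend only on $\tau$ and may change from line to line. For part (a), we take $\tau=\frac14$, so that they are absolute.

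The {\em trace} of a set $A$ on points $Y_1,\dots,Y_s$ is $\{i:Y_i\in A\}$. Halfspaces can have on the order of $s^d$ traces, and the first step gains a factor $\delta$ in this leading term. The statement is related to the zone theorem \cite{ESS} and to the sampling method of Clarkson and Shor \cite{ClarksonShor}. A direct argument gives the dependence on $d$ that we need.

\begin{proposition}\label{prop:count}
Let $\delta\geq0$, and let $\F\subset\G$ be finite, with $\beta(H)\geq\frac12-\delta$ for all $H\in\F$. If $Y_1,\dots,Y_s$ are independent with law $P$, then the expected number of traces of $\F$ on them is at most
$$
d+1+4\sum_{j<d}\binom sj+2^{d+2}d\,\delta\binom sd.
$$
\end{proposition}
\begin{proof}
The halfspaces $H_1,\dots,H_{d+1}$ give at most $d+1$ traces, and we discard them. Let $t_1,\dots,t_s$ be uniform on $(1-\eta,1)$, independently of each other and of the $Y_i$, where $\eta>0$ will tend to $0$. Consider the arrangement of the hyperplanes $\{a:\langle a,Y_i\rangle=t_i\}$ with $Y_i\neq0$. Almost surely, hyperplanes with linearly dependent normals have no common point. Hence each vertex lies on exactly $d$ hyperplanes and is a vertex of $2^d$ open cells.

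There are at most $2\sum_{j<d}\binom sj$ unbounded cells. To see this, choose a ray in each of them and a vector $e$ orthogonal to none of these rays. For large $r$, each unbounded cell meets one of the hyperplanes $\langle e,a\rangle=\pm r$, and each of these meets at most $\sum_{j<d}\binom sj$ cells. If $H=\{x:\langle a,x\rangle\geq0\}$, then for large $r$ the points $-ra$ lie in one unbounded cell, which determines the trace of $H$. So these halfspaces give at most $2\sum_{j<d}\binom sj$ traces.

Each remaining member of $\F$ has the form $H=\{x:\langle a_H,x\rangle\geq1\}$ and contains a point $q_H$ of depth at least $\frac12-\delta$. Let
$$
R=\{a:\langle a,q_H\rangle<1\text{ for all remaining }H\}.
$$
This set is open and convex. It contains $0$ and none of the $a_H$. If $b\in\partial R$, then $\{x:\langle b,x\rangle\geq1\}$ contains some $q_H$, while $\{x:\langle b,x\rangle\leq0\}$ contains the median $0$. Both halfspaces have probability at least $\frac12-\delta$, so
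\begin{equation}\label{eq:slab}
\Pr(0<\langle b,X\rangle<1)\leq2\delta\qquad\text{for every }b\in\partial R.
\end{equation}
With probability tending to $1$ as $\eta\to0$, no $\langle a_H,Y_i\rangle$ lies in $(1-\eta,1)$. In that case, each $a_H$ lies in an open cell, which determines the trace of $H$. It therefore suffices to count the cells not contained in $R$. At most $2\sum_{j<d}\binom sj$ of them are unbounded, and, by convexity, each bounded one has a vertex outside $R$. It remains to show that $d$ given indices, say $1,\dots,d$, define a vertex outside $R$ with probability at most $4d\delta$.

Suppose that they do. For $0\leq i\leq d$, define $a_i$ by $\langle a_i,Y_j\rangle=t_j$ for $j\leq i$ and $\langle a_i,Y_j\rangle=0$ for $i<j\leq d$. Then $a_0=0\in R$ and $a_d\notin R$, so $a_{i-1}\in R$ and $a_i\notin R$ for some $i$. Both points lie on the line
$$
g_i=\{a:\langle a,Y_j\rangle=t_j\text{ for }j<i,\ \ \langle a,Y_j\rangle=0\text{ for }i<j\leq d\}.
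$$
The segment between them contains a point $b\in\partial R$ with $0<\langle b,Y_i\rangle\leq t_i<1$. A line which meets $R$ contains at most two points of $\partial R$, and $g_i$ does not depend on $Y_i$. Conditioning on everything except $Y_i$ and using (\ref{eq:slab}), we see that this happens with probability at most $4\delta$ for each $i$.
\end{proof}

If $s$ is binomial with mean at most $\mu$, then $\E\binom sj\leq\mu^j/j!$. Moreover, $\sum_{j<d}\mu^j/j!\leq e^d(1+\mu/d)^{d-1}$. This gives the form of the count that we use.

\begin{corollary}\label{cor:count}
In Proposition \ref{prop:count}, let $s$ be an independent binomial variable with mean at most $\mu$. Then the expected number of traces is at most $C^d(1+\mu/d)^{d-1}(1+\mu\delta)$.
\end{corollary}

For the second step, we write both alternatives of Proposition \ref{prop:reduction} as lower deviations of $N(A)=nP_n(A)$.

\begin{notation}
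Let $\F^-$ consist of the sets $A=H\in\G$, with thresholds $k_A=\lfloor n(\beta(H)-\eps)\rfloor$. Let $\F^+$ consist of the complements $A=H^c$ of those $H\in\G$ that satisfy the upper bounds on $P(H)$ in (U), namely $P(H)\leq\beta(H)+\frac1n$ and, if $X$ has no atoms, $P(H)\leq\frac12-\eps$. Their thresholds are $k_A=\lfloor n(P(A)-\eps)\rfloor$. In both cases, put $\delta_A=\max\{0,\frac12-\beta(H)\}$.
\end{notation}

Almost surely, if $\Delta_n>\eps+\frac2n$, then $N(A)\leq k_A$ for some $A$ in $\F^-$ or $\F^+$. Since $k_A\leq n(P(A)-\eps)$ in both families, we may discard the sets of probability $0$ or $1$. The families are countable, so it suffices to find a bound that holds for every finite subfamily $\F$ of one of them.

Fix such an $\F$ and an ordering of it. The {\em winner} for a sample of size $n$ is the first $A\in\F$ that maximizes the score $k_A-N(A)$. Let $\omega_A(k)$ be the probability that $A$ wins, given that $N(A)=k$. Then
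\begin{equation}\label{eq:decomposition}
\Pr(N(A)\leq k_A\text{ for some }A\in\F)=\sum_{A\in\F}\ \sum_{0\leq k\leq k_A}\Pr(N(A)=k)\,\omega_A(k).
\end{equation}

\begin{observation}\label{obs:monotone}
The function $\omega_A$ is nonincreasing. Indeed, given $N(A)=k$, the sample consists, up to order, of $k$ independent points from $P(\cdot\mid A)$ and $n-k$ from $P(\cdot\mid A^c)$. Replacing a point of the first kind by one of the second raises the score of $A$ by $1$ and every other score by at most $1$. So if $A$ was the winner, it remains the winner.
\end{observation}

\begin{proposition}\label{prop:winner}
Let $0<\sigma\leq\frac12$, $t>0$, and $\delta\geq0$. Suppose that each $A$ in a family $\F'\subseteq\F$ satisfies $\sigma\leq P(A)\leq1-\sigma$ and $\delta_A\leq\delta$, and that $j_A\in\{0,\dots,n\}$ satisfies $j_A\geq n(P(A)-t)$. Then, with $\mu=12nt^2/\sigma^3$,
$$
\sum_{A\in\F'}\omega_A(j_A)\leq C^d(1+\mu/d)^{d-1}(1+\mu\delta).
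$$
\end{proposition}
\begin{proof}
Let $M=\lceil2n/\sigma\rceil$ and $\gamma=\min\{1,2t/\sigma\}$, so that $M\gamma^2\leq\mu$. Take independent points $Y_1,\dots,Y_M$ with law $P$ and independent uniform signs $\xi_1,\dots,\xi_M$. Call $Y_i$ {\em accepted} if $\xi_i=1$. Let $E_A$ be the event that at least $n$ points are accepted and that $A$ is the winner for the first $n$ of them. These events are disjoint.

Let $c_A$ equal $-1$ on $A$ and $1$ on $A^c$, and let $Q_A$ be the law with density $\prod_i(1+\gamma\xi_ic_A(Y_i))$. Under $Q_A$, the pairs $(Y_i,\xi_i)$ are iid, and each point is accepted with probability at least $P(A^c)/2\geq\sigma/2$. By the bound on binomial medians, at least $n$ points are accepted with probability at least $\frac12$. Given the signs, the accepted points are iid with law $p'P(\cdot\mid A)+(1-p')P(\cdot\mid A^c)$, where, for $p=P(A)$,
$$
p'=\frac{p(1-\gamma)}{1+\gamma(1-2p)}\leq p-\gamma p(1-p)\leq p-\frac{\gamma\sigma}2.
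$$
Either $\gamma=1$ and $p'=0$, or $p'\leq p-t$. In both cases, $np'\leq j_A$. So, with conditional probability at least $\frac12$, at most $j_A$ of the first $n$ accepted points lie in $A$. If exactly $k$ do, then $A$ wins with probability $\omega_A(k)$. Observation \ref{obs:monotone} now gives $Q_A(E_A)\geq\frac14\omega_A(j_A)$. By disjointness,
$$
\sum_{A\in\F'}\omega_A(j_A)\leq4\sum_{A\in\F'}Q_A(E_A)\leq4\,\E\max_{A\in\F'}\prod_{i=1}^M(1+\gamma\xi_ic_A(Y_i)).
$$
Halfspaces have Vapnik-Chervonenkis dimension $d+1$. Taking complements changes neither this dimension nor the number of traces. By Lemma \ref{lem:noise}, applied conditionally on the $Y_i$, the right side is at most $C^d$ times the expected number of traces of $\F'$ on a sample whose size is binomial with mean $M\gamma^2$. Corollary \ref{cor:count} completes the proof.
\end{proof}

For the third step, assume that $\eps\leq1$ and $m=n\eps^2\geq8d$. We treat parts (a) and (b) together, each under its own hypotheses, by setting
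$$
\begin{array}{llll}
L=2m,&w=1/\sqrt m,&\kappa=0&\text{in case (a)},\\[2pt]
L=nI(\eps),&w=1/(\sqrt m+m\eps),&\kappa=\half-\alpha&\text{in case (b)}.
\end{array}
$$
In both cases, $L\leq3m$ and $\frac1n\leq\frac1m\leq2w$. The {\em excess} of a term $(A,k)$ of (\ref{eq:decomposition}) is $y=n\kl(k/n,P(A))-L$. The next lemma shows that a term of small excess comes from a halfspace with a deep point.

\begin{lemma}\label{lem:excess}
Every term $(A,k)$ of (\ref{eq:decomposition}) satisfies
$$
y\geq\max\{0,\tfrac83(m\kappa^2-1)\},\qquad\delta_A\leq C(1+y)w,\qquad\Pr(N(A)\leq k)\leq\frac{C(1+y)}{\sqrt m}\,e^{-L-y}.
$$
\end{lemma}
\begin{proof}
Let $x=k/n$ and $p=P(A)$, so that $p-x\geq\eps$. Along with the first two claims, we show that
\begin{equation}\label{eq:far}
y\geq cm\qquad\text{if }x<\tau/2.
\end{equation}

In case (a), Lemma \ref{lem:entropy}(i) gives $y\geq\frac89mz^2$. For $\F^-$ we have $x\leq\beta(H)$, and for $\F^+$ we have $1-p\leq\beta(H)+\frac1n$. Hence $\delta_A\leq z+\frac1n\leq C(1+y)w$. If $x<\tau/2=\frac18$, then $z\geq\frac38$, which gives (\ref{eq:far}).

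In case (b), we use the fact that $\kl(x,p)$ decreases when the interval $[x,p]$ shrinks. For $\F^-$, we have $x+\eps\leq\beta(H)\leq\frac12$, and we apply Lemma \ref{lem:entropy}(iii) to $[x,x+\eps]$, with $\delta=\frac12-x-\eps$. For $\F^+$, we have $p-\eps\geq\frac12$, and we apply it to $[p-\eps,p]$, with $\delta=p-\frac12$. Either way,
$$
y\geq\tfrac83m\delta\max\{\delta,\eps\}\qquad\text{and}\qquad\kappa\leq\delta_A\leq\delta+\tfrac1n.
$$
It follows that $\delta^2\geq\kappa^2-\frac1n$ and $\delta/w\leq\sqrt y+y$, which give the first two claims. Suppose that $x<\tau/2$. For $\F^-$, we get $\delta\geq\tau/2$. For $\F^+$, we get $p-x\geq2\eps$, so $y\geq8m-L\geq5m$ by Lemma \ref{lem:entropy}(i). This proves (\ref{eq:far}).

The third claim follows from (\ref{eq:binomial}) if $x\geq\tau/2$. Otherwise, it follows from Chernoff's bound and (\ref{eq:far}).
\end{proof}

\begin{theorem}\label{thm:upper}
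In both cases, if $\eps\leq1$ and $m\geq8d$, then
$$
\Pr\left(\Delta_n>\eps+\tfrac2n\right)\leq C^d\left(\frac md\right)^{d-1}w\sqrt m\;e^{-L-m\kappa^2}.
$$
\end{theorem}
\begin{proof}
For an integer $\ell\geq1$, consider the terms of (\ref{eq:decomposition}) with $\ell-1\leq y<\ell$. Let $\F_\ell$ be the family of sets that occur in them. For $A\in\F_\ell$, let $j_A$ be the smallest $k$ that occurs. By Observation \ref{obs:monotone}, and by Lemma \ref{lem:excess} applied to the largest $k$ that occurs, these terms sum to at most
\begin{equation}\label{eq:shell}
\frac{C\ell}{\sqrt m}\,e^{-L-\ell}\sum_{A\in\F_\ell}\omega_A(j_A).
\end{equation}
For $A\in\F_\ell$, we have $n\kl(j_A/n,P(A))\leq3m+\ell$ and $P(A)-j_A/n\geq\eps$. By Lemma \ref{lem:entropy}(i), Lemma \ref{lem:entropy}(ii), and Lemma \ref{lem:excess}, respectively, Proposition \ref{prop:winner} applies with
$$
nt^2=\tfrac32me^{\ell/m},\qquad\sigma=e^{-3-\ell/m},\qquad\delta=C\ell w.
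$$
Then $\mu=18e^9me^{4\ell/m}$. Since $mw\geq\frac12$ and $m\geq8d$,
$$
\sum_{A\in\F_\ell}\omega_A(j_A)\leq C^d\left(\frac md\right)^{d-1}\ell\,mw\,e^{4d\ell/m}\leq C^d\left(\frac md\right)^{d-1}\ell\,mw\,e^{\ell/2}.
$$
Hence (\ref{eq:shell}) is at most $C^d(m/d)^{d-1}w\sqrt m\,e^{-L}\ell^2e^{-\ell/2}$. Only values $\ell\geq\frac83(m\kappa^2-1)$ occur, and for them $e^{-\ell/2}\leq e^{1-m\kappa^2}e^{-\ell/8}$. Summing over $\ell$ gives the stated bound for (\ref{eq:decomposition}). Finally, let $\F$ increase to $\F^-$ and to $\F^+$, and add the two bounds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a) and (b)]
We may assume that $\eps\leq1$. If $n\eps^2<10d$, then both bounds exceed $1$ for large enough $K$ and $K_\tau$. Otherwise, apply Theorem \ref{thm:upper} to $\eps'=\eps-\frac2n$. We have $\eps'\geq\eps/2$ and $n\eps'^2\geq n\eps^2-4\geq8d$. In case (b), we also have $nI(\eps')\geq nI(\eps)-2I'(\frac12-\tau)$. So replacing $\eps'$ by $\eps$ in the resulting bound costs a constant factor. It remains to note that $w\sqrt m$ equals $1$ in case (a) and $(1+\sqrt n\,\eps^2)^{-1}$ in case (b).
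\end{proof}

In the setting of Inequality (\ref{eq:BF}), where $\eps$ is fixed, the result reads as follows.

\begin{corollary}\label{cor:fixed}
Fix $0<\eps<\frac12$. There is a constant $C_{d,\eps}$, depending only on $d$ and $\eps$, such that for every atomless $X$ and every $n$,
$$
\Pr(\Delta_n\leq\eps)\geq1-C_{d,\eps}\,n^{d-\frac32}e^{-nI(\eps)}.
$$
\end{corollary}

\section{Examples}\label{sec:examples}
We now show that familiar distributions attain the upper bounds. In this section, $\eps\leq\frac12-\tau$ and $w=1/(\sqrt m+m\eps)$. The lower bounds come from the second moment method.

\begin{lemma}\label{lem:lower}
There is an $m_0\geq16$, depending only on $\tau$, such that the following holds for $m\geq m_0$. Let $\nu$ be a probability measure on a family of halfspaces, each satisfying $\beta(H)=P(H)\in[\frac12-w,\frac12]$. Suppose that $\int e^{-mP(H\triangle H')/4}\,d\nu(H')\leq\Gamma$ for every $H$ in the family. Then
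$$
\Pr(\Delta_n>\eps)\geq\frac{c\,e^{-nI(\eps)}}{\Gamma\sqrt m}.
$$
\end{lemma}
\begin{proof}
Let $Z_H=nP(H)-N(H)$, and let $E_H$ be the event $n\eps<Z_H\leq n\eps+1/\eps$. On $E_H$, a deepest point of $H$ shows that $\Delta_n>\eps$.

This event allows at least $1/(2\eps)$ values $k$ of $N(H)$. For each of them, $t=P(H)-k/n$ lies in $(\eps,\eps+\eps/m]$. For large $m_0$, we have $w+t\leq\frac12-\frac\tau2$, so $k>0$. On $[0,\frac12-\frac\tau2]$, both $\phi'(r)$ and $I'(r)$ are at most $Cr$. So (\ref{eq:taylor}) gives
$$
n\kl(k/n,P(H))\leq nI(t)+Cnt^2w(w+t)\leq nI(\eps)+C.
$$
By (\ref{eq:binomial}), $\Pr(E_H)\geq cm^{-1/2}e^{-nI(\eps)}$.

Now condition on such a value $N(H)=k$. Then $N(H')=k-U+U'$, where $U$ and $U'$ are independent binomial variables with $k$ and $n-k$ trials, and with success probabilities $1-P(H'\mid H)$ and $P(H'\mid H^c)$. Let $\eta\geq P(H\triangle H')$ be the sum of these two probabilities. The conditional mean of $Z_{H'}$ is $(1-\eta)Z_H\leq n\eps+1/\eps-\eta n\eps$. For $0\leq\theta\leq1$, its centered moment generating function is at most $e^{n\eta\theta^2}$. Markov's inequality with $\theta=\eps/2$ gives
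$$
\Pr(E_{H'}\mid E_H)\leq e^{1/2-m\eta/4}.
$$
Therefore, $W=\int\mathbf 1_{E_H}\,d\nu(H)$ satisfies $\E W^2\leq\sqrt e\,\Gamma\,\E W$. The lemma follows from $\Pr(W>0)\geq(\E W)^2/\E W^2$.
\end{proof}

\begin{example}[Proof of Theorem \ref{thm:main}(c)]
Let $X$ have an elliptically symmetric density, such as a nondegenerate normal density. Since $\Delta_n$ is affine invariant, we may assume that $X$ is spherically symmetric about $0$.

If $m<m_0$, then $B_d(n,\eps)\leq e^{m_0}$. A single halfspace $H$ with $0\in\partial H$ gives $\Pr(\Delta_n>\eps)\geq\Pr(N(H)<\frac n2-n\eps)$. This probability is always at least $2^{-n}$, and for large $n$ it is bounded below by the central limit theorem. So it is at least $c$, and (c) holds.

Suppose that $m\geq m_0$, so that $w\leq\frac14$. For a unit vector $u$ and $p\in[\frac12-w,\frac12]$, let $H(u,p)=\{x:\langle u,x\rangle\geq t_p\}$, where $t_p$ is the smallest nonnegative number for which this halfspace has probability $p$. By symmetry, $D(t_pu)=p$, so $\beta(H(u,p))=p$. Let $\nu$ choose $u$ and $p$ uniformly and independently.

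Consider $H=H(u,p)$ and $H'=H(u',p')$, where $u$ and $u'$ form the angle $\theta$. Project $X$ to a plane containing $u$ and $u'$, and condition on the length of the projection. The projection is then uniform on a circle. The two halfspaces cut out arcs centered at the directions $u$ and $u'$, with half-angles $a,a'\in[0,\frac\pi2]$. Their symmetric difference has angular measure at least $2\min\{\theta,a+a'\}\geq2\theta(a+a')/\pi$. Averaging gives $P(H\triangle H')\geq\theta(p+p')/\pi\geq\theta/(2\pi)$. We also have $P(H\triangle H')\geq|p-p'|$, so
$$
P(H\triangle H')\geq\frac\theta{4\pi}+\frac{|p-p'|}2.
$$
For uniform $u'$, the density of $\theta$ is proportional to $\sin^{d-2}\theta$ and is at most $(d-1)\theta^{d-2}$. Hence we may take
$$
\Gamma=\frac{16}{mw}\min\left\{1,(d-1)!\left(\frac{16\pi}m\right)^{d-1}\right\}\leq\frac{C^d}{mw\,(1+m/d)^{d-1}}.
$$
Lemma \ref{lem:lower} gives $\Pr(\Delta_n>\eps)\geq C^{-d}B_d(n,\eps)$, which completes the proof of Theorem \ref{thm:main}.
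\end{example}

For fixed $\eps$, less symmetry is needed.

\begin{example}
Let $X$ have a density which is centrally symmetric about $0$ and bounded below near $0$, such as the uniform density on a cube. Let $\nu$ be uniform on the halfspaces with $0$ in their boundaries. These satisfy $\beta(H)=P(H)=\frac12$, and $P(H\triangle H')$ is at least a constant multiple of the angle between the normals. So $\Gamma=O(m^{1-d})$, with a constant depending on $X$. By Lemma \ref{lem:lower} and Corollary \ref{cor:fixed}, for each fixed $0<\eps<\frac12$,
$$
\Pr(\Delta_n>\eps)=\Theta\left(n^{d-\frac32}e^{-nI(\eps)}\right)\qquad\text{as }n\to\infty.
$$
For the bivariate normal, the true order is thus $\sqrt n\,e^{-nI(\eps)}$, whereas (\ref{eq:BF}) gives $n^{3/2}e^{-2n\eps^2}$.
\end{example}

\begin{example}
Let $X$ be atomless and fix $0<\eps<\frac12$. If $\alpha=\frac12$, then a generic halfspace with a median in its boundary has probability $\frac12$. This halfspace and part (b) show that $-\frac1n\ln\Pr(\Delta_n>\eps)\to I(\eps)$. If $\alpha<\frac12$, then part (b) gives a strictly faster rate. For instance, the uniform distribution on a triangle has $\alpha=\frac49$, so its rate is at least $I(\eps)+\eps^2/324$. Thus the slowest rate occurs exactly when the median has depth $\frac12$.
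\end{example}

\section{Conclusion}\label{sec:conclusion}
Working with the halfspaces that contain deep points gives an error bound for halfspace depth with the optimal power of $n\eps^2$ and no assumptions on the distribution. For atomless distributions, it also gives the exact worst-case order, which lies beyond any bound on the deviation over all halfspaces. The constants produced by our proof are large, so explicit earlier bounds can still be numerically smaller for moderate samples. Finding small constants remains open, as does finding the exact rate for a given distribution with $\alpha<\frac12$.

\end{document}
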